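\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\SC}{\mathrm{SC}}
\newcommand{\CC}{\mathrm{C}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\what}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\mi}{\mathrm{i}}

\begin{document}

\title{\textbf{On curved Cram\'er metrics}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sliced $p$-Cram\'er metric is the $L^p$ norm of the difference between the
masses that two probability measures on $\RR^d$ assign to half-spaces. We determine
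how much larger this norm can become when half-spaces are replaced by a smooth,
non-degenerate family of curved regions, such as balls, generalized slices, or
deformed half-spaces. The curved distance is bounded by every power of the sliced
distance that is smaller than both $(2+p(d-1))/2d$ and its reciprocal. This threshold
is optimal as soon as one boundary has a point of non-zero Gaussian curvature.
The result holds for arbitrary probability measures on a ball, for all finite $p$
in dimensions two and three, and for $p\ge 2-2/(d-1)$ in higher dimensions.
\end{abstract}

\section{Introduction}

This paper concerns the information carried by the sliced $p$-Cram\'er metrics
$\SC_p$. This family contains the sliced $1$-Wasserstein distance ($p=1$) and the
energy distance ($p=2$), and in discrepancy theory it is known as the $L^p$
half-space discrepancy. Leeb \cite{leeb} showed that these metrics are stable under
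deformations, convolutions and additive noise, and can be evaluated quickly.

The metric $\SC_p$ tests its inputs only against half-spaces, and so it depends on
the linear structure of the domain. It is natural to ask what this costs. If two
measures nearly agree on half-spaces, how well must they agree on curved regions?
We show that the answer is governed by the exponent
\begin{align}
\label{eq:alpha}
\alpha(p,d)=\min\left\{\frac{2+p(d-1)}{2d},\ \frac{2d}{2+p(d-1)}\right\}.
\end{align}
For images ($d=2$) this is $(p+2)/4$ when $p\le2$, and $4/(p+2)$ when $p\ge2$.

\subsection{Curved slices}

Generalized sliced distances \cite{kolouri19,kolouri22} replace hyperplanes by curved
hypersurfaces, with the aim of separating distributions better. Discrepancy theory
likewise studies both half-spaces and balls \cite{beckchen87}. Theorem \ref{thm:main}
compares the flat and the curved distance for every pair of measures. The curved
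distance is at most of order $\SC_p^{\alpha(p,d)-\epsilon}$, and it can be of order
$\SC_p^{\alpha(p,d)}$. The upper bound is proved for all finite $p$ when $d\le 3$, and
for $p\ge2-2/(d-1)$ in general. In the remaining cases we prove a slightly smaller exponent.

Prior work has compared sliced distances with Wasserstein distances. The sharp
inequality $\mathrm W_1\lesssim\SC_1^{1/d}$ is due to Carlier, Figalli, M\'erigot and
Wang \cite{cfmw}; see \cite{nws,zighem} for other orders and for max-sliced distances.
For the present problem it gives the exponent $1/d$ when $p=1$, whereas
$\alpha(1,d)=\frac12+\frac1{2d}$. We have not seen a sharp comparison between flat
and curved slices in the literature.

\subsection{Geometric deformations}

The deformation bounds in \cite{leeb,leeb2} concern the distance from a function to
its own deformation. A lens distortion or a change of coordinates instead deforms
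\emph{both} inputs. This is the same as keeping the inputs and bending the
half-spaces. Theorem \ref{thm:main} therefore gives the optimal H\"older stability of
$\SC_p$ under a common deformation (Corollary \ref{cor:deformations}).

\subsection{Wave packets and incidences}

The map from flat to curved discrepancies is a Fourier integral operator of order
zero. It is bounded on $L^2$, and by Seeger, Sogge and Stein \cite{sss} it loses
$(d-1)|1/p-1/2|$ derivatives on $L^p$. That loss is sharp, yet it does not give
\eqref{eq:alpha}; see Remark \ref{rmk:compare}. One must also use that the input has
bounded total mass. This leads to a problem on incidences between the points that
carry the mass and the surfaces that carry the discrepancy.

We use the wave packets and the phase space geometry of \cite{sss,smith}. Our
incidence estimate rests on the high-low method of Guth, Solomon and Wang \cite{gsw}.
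Combining that method with rescaling in phase space is an idea of Cohen, Pohoata and
Zakharov \cite{cpz}; see also \cite{fop}. For $p<2$ we use in addition a dichotomy in
the spirit of Bourgain and Guth \cite{bg}, and C\'ordoba's transversality argument
\cite{cordoba}. The main new steps are Propositions \ref{prop:incidence} and
\ref{prop:split}.

\subsection{Notation and conventions}

Throughout, $d\ge2$, $\BB$ is the closed unit ball, and $x=(x',x_d)$. We write $\mu_0$
and $\mu_1$ for probability measures on $\BB$, and $h=\mu_0-\mu_1$. The Fourier
transform is $\what f(\xi)=\int f(x)e^{-2\pi\mi\langle x,\xi\rangle}dx$. Dyadic cubes are
half-open. For a cube $I\subset\RR^{d-1}$, $\ell(I)$ is its side length and $u_I\in I$
is its corner. The concentric dilate of a cube $I$ by a factor $C$ is $CI$.

We write $A\lesssim B$ if $A\le CB$, where $C$ does not depend on the measures or on
any scale. The proofs involve a small fixed $\epsilon>0$ and a frequency $\lambda$
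that is large depending on $\epsilon$. We write $A\lessapprox B$ if
$A\le C_\epsilon\lambda^{C\epsilon}B$, with $C$ independent of $\epsilon$. A quantity is
\emph{negligible} if it is $O(\lambda^{-N})$ for every $N$.

\subsection{Outline of the remainder of the paper}

\begin{enumerate}
\item Section \ref{sec:prelim} defines the metrics and describes the geometry that we use.
\item Section \ref{sec:main} states the main theorem and its corollaries, reduces the
upper bound to one frequency, and proves sharpness.
\item Section \ref{sec:incidence} proves the incidence estimate.
\item Section \ref{sec:frequency} proves the bound at one frequency.
\item Section \ref{sec:details} proves three technical lemmas.
\item Section \ref{sec:conclusion} lists the questions that remain open.
\end{enumerate}

\section{Background and preliminary results}
\label{sec:prelim}

\subsection{Sliced and curved Cram\'er metrics}

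With $d\theta$ the uniform probability measure on the sphere,
\begin{align}
\SC_p(\mu_0,\mu_1)=\left(\int_{\Sp^{d-1}}\int_\RR
\big|h\{x:\langle x,\theta\rangle\le t\}\big|^p\,dt\,d\theta\right)^{1/p}.
\end{align}
The function $t\mapsto h\{\langle x,\theta\rangle\le t\}$ is supported in $[-1,1]$, and its
Fourier transform is $\what h(\tau\theta)/(2\pi\mi\tau)$. In polar coordinates this gives
\begin{align}
\label{eq:fourier}
\int_{|\xi|\le\lambda}|\what h(\xi)|\,d\xi\lesssim\lambda^{d+1}\,\SC_p(\mu_0,\mu_1),
\qquad
\|h\|_{H^{-(d+1)/2}}\lesssim\SC_2(\mu_0,\mu_1).
\end{align}

Let $Y$ be a compact subset of a $d$-dimensional manifold with a smooth positive
measure. A smooth real function $\Theta$, defined near $\BB\times Y$, is
\emph{admissible} if
\begin{align}
\label{eq:admissible}
\det\begin{pmatrix}0&\nabla_y\Theta^{T}\\ \nabla_x\Theta&\nabla^2_{xy}\Theta\end{pmatrix}\ne0
\qquad\text{wherever }\Theta=0.
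\end{align}
This is the usual rotational curvature condition for generalized Radon transforms
\cite{phongstein}. We define the \emph{curved $p$-Cram\'er distance} (in general a
pseudometric) by
\begin{align}
\CC_{\Theta,p}(\mu_0,\mu_1)=\left(\int_Y\big|h\{x:\Theta(x,y)\le0\}\big|^p\,dy\right)^{1/p}.
\end{align}
The following are admissible: balls of radius $r$, where $\Theta=|x-y|^2-r^2$; the
circular slices of \cite{kolouri19}, where $y=(\theta,t)$ and $\Theta=|x-R\theta|-t$ with
$R>1$; and deformed half-spaces, where $\Theta=\langle\Psi(x),\theta\rangle-t$ for a
diffeomorphism $\Psi$.

\subsection{Charts and $L^2$ estimates}

Near a zero of $\Theta$ we may choose coordinates $y=(u,t)\in\RR^{d-1}\times\RR$ with
$\partial_t\Theta<0$. The regions then take the form $\{\varphi(x,u)\le t\}$. Let
\begin{align}
\Gamma_u(x)=\big(-\nabla_u\varphi(x,u),\,\varphi(x,u)\big),\qquad
n(x,u)=\pm\frac{\nabla_x\varphi(x,u)}{|\nabla_x\varphi(x,u)|}.
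\end{align}
By \eqref{eq:admissible}, on a small product of balls $X\times U$ the maps
$x\mapsto\Gamma_u(x)$ and $u\mapsto n(x,u)$ are uniformly bi-Lipschitz diffeomorphisms
onto their images. We call a function $\varphi$ with these properties a \emph{chart},
and we call $y=(u,t)$ a \emph{surface}. The \emph{flat chart} is
$\varphi_0(x,u)=x_d-\langle u,x'\rangle$, on any product of balls. When working in a
chart, we restrict $x$ and $u$ to fixed compact subsets of $X$ and $U$.

For $\chi\in C_c^\infty(X)$ and $y=(u,t)$ in a compact set $Y_0\subset U\times\RR$, let
\begin{align}
\label{eq:T}
(Tf)(y)=\int_{\{\varphi(x,u)\le t\}}\chi(x)f(x)\,dx.
\end{align}
The operator $T$ and its $t$-derivative are Fourier integral operators of orders
$-(d+1)/2$ and $-(d-1)/2$, and their canonical relation is locally a graph. Such an
operator of order $k$ maps $H^s_{\rm comp}$ to $H^{s-k}_{\rm loc}$ for every real $s$
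\cite[Section 25.3]{hormander}. Hence, using Plancherel's theorem in $t$ for the
second bound,
\begin{align}
\label{eq:L2}
\|Tf\|_{L^2(Y_0)}&\lesssim\|f\|_{H^{-(d+1)/2}},\\
\label{eq:bilinear}
\left|\iint k(\varphi(x,u)-t)f(x)g(u,t)\,dx\,du\,dt\right|
&\lesssim\sup_\tau\frac{|\what k(\tau)|}{|\tau|^{(d-1)/2}}\,\|f\|_{L^2}\|g\|_{L^2}.
\end{align}
By mollification, \eqref{eq:L2} also applies to finite measures.

\subsection{Contact elements and shadows}

A \emph{contact element} is a pair $(x,n)$, where $n$ is a unit vector modulo sign. Define
\begin{align}
\varrho\big((x,n),(z,n')\big)=|x-z|+|n\wedge n'|+|\langle x-z,n\rangle|^{1/2}.
\end{align}
Up to constant factors, $\varrho$ is symmetric and satisfies the triangle inequality.
In a chart, we identify $(x,u)$ with the element $(x,n(x,u))$. The \emph{point} of this
element is $x$, and its \emph{surface} is $(u,\varphi(x,u))$.

The \emph{shadow} $\Sh_\varphi(e,a)$ of an element $e$ is the set of $(u,t)$ for which
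some $x$ satisfies $\varrho((x,n(x,u)),e)\le a$ and $|\varphi(x,u)-t|\le a^2$.
Fix one such triple $(x_1,u_1,t_1)$. Every $(u,t)$ in the shadow has $|u-u_1|\lesssim a$
and, by Taylor's theorem, $|t-\varphi(x_1,u)|\lesssim a^2$. Thus, in every chart,
\begin{align}
\label{eq:shadow}
|\Sh_\varphi(e,a)|\lesssim a^{d+1}.
\end{align}
Since $\varrho$ does not depend on the chart, shadows let us pass between flat and
curved surfaces.

\subsection{Cells}
\label{sec:cells}

Fix a chart and a small dyadic constant $a_0$. For dyadic $a\le a_0$, a \emph{cell} of
size $a$ is a set of elements
\begin{align}
\Omega=\Gamma_{u_I}^{-1}(B'\times B'')\times I,
\end{align}
where $I,B'\subset\RR^{d-1}$ are dyadic cubes of side $a$, and $B''$ is a dyadic
interval of length $a^2$. We keep only the cells that meet our compact set. The cells
of one size are disjoint and cover that set. Let $\Gamma_{u_I}(x_0)$ be the corner of
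$B'\times B''$, and let $e_\Omega$ be the element $(x_0,u_I)$. The \emph{rescaled
coordinates} of $\Omega$ are
\begin{align}
\wt x=\mathrm{diag}(a^{-1},\dots,a^{-1},a^{-2})\big(\Gamma_{u_I}(x)-\Gamma_{u_I}(x_0)\big),
\qquad
\wt y=(\wt u,\wt t\,)=\left(\frac{u-u_I}a,\frac{t-\varphi(x_0,u)}{a^2}\right).
\end{align}
Taylor expansion in $u$ shows that, in $C^1$ on bounded sets,
\begin{align}
\label{eq:rescaled}
\Xi(\wt x,\wt y)\equiv a^{-2}(\varphi(x,u)-t)=\wt x_d-\langle\wt u,\wt x'\rangle-\wt t+O(a).
\end{align}
In particular, $\Xi$ is uniformly Lipschitz on bounded sets. Taylor expansion in $x$
shows that $\Omega$ has $\varrho$-diameter $O(a)$.

For dyadic $r\le1$, an \emph{$r$-pair} $(Q,S)$ consists of dyadic cubes of side $r$ in
the coordinates $\wt x$ and $\wt y$. We denote by $\Omega(Q,S)$ the set of elements of
$\Omega$ whose point lies in $Q$ and whose surface lies in $S$, and we keep only the
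pairs for which this set is non-empty. For a measure $w$ on elements we write
$w(Q,S)=w(\Omega(Q,S))$, and we say that $w$ \emph{charges} the pair if $w(Q,S)>0$.
Put $Q^*=5dQ$ and $S^*=5dS$.

Fix $C_1=C_1(d)$ so that all the cubes $Q^*$ and $S^*$ lie within distance $C_1/2$ of
the origin. For a measure $\mu$ on points and a measure $\nu$ on surfaces, we write
\begin{align}
\mu(\Omega)=\mu\{|\wt x|\le C_1\},\qquad \nu(\Omega)=\nu\{|\wt y|\le C_1\}.
\end{align}

\begin{lem}
\label{lem:cells}
\begin{enumerate}
\item If $\mu$ and $\nu$ have mass $O(1)$, then the sums of $\mu(\Omega)\nu(\Omega)$ and of
$a^{d-1}\nu(\Omega)$ over the cells of size $a$ are $O(1)$.
\item There is a constant $C_2\ge5d$ such that, for every $r$-pair of $\Omega$, the cells
$\Omega'$ of size $ar$ that meet $\Omega(Q,S)$ satisfy
$\sum\mu(\Omega')\lesssim\mu(C_2Q)$ and $\sum\nu(\Omega')\lesssim\nu(C_2S)$.
\end{enumerate}
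\end{lem}

The proof is in Section \ref{sec:details}.

\section{Comparison of curved and sliced Cram\'er metrics}
\label{sec:main}

\subsection{The optimal exponent}

We can now state the main result.

\begin{thm}
\label{thm:main}
Let $d\ge2$ and $1\le p<\infty$, and let $\Theta$ be admissible.
\begin{enumerate}
\item Upper bound. Suppose $p\ge2-2/(d-1)$, which always holds if $d\le3$, and let
$\alpha=\alpha(p,d)$. For every $\epsilon>0$ there is a $C$ such that, for all probability
measures $\mu_0,\mu_1$ on $\BB$,
\begin{align}
\label{eq:main}
\CC_{\Theta,p}(\mu_0,\mu_1)\le C\cdot\SC_p(\mu_0,\mu_1)^{\alpha-\epsilon}.
\end{align}
\item Remaining range. If $p<2-2/(d-1)$, then \eqref{eq:main} holds with
$\alpha=p(d-1)/(2d-4+p)$.
\item Sharpness. Suppose that for some $y_0$ in the interior of $Y$, the hypersurface
$\{\Theta(\cdot,y_0)=0\}$ has non-zero Gaussian curvature at some interior point of $\BB$.
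Then for every $p$ there are pairs of distinct measures with $\SC_p\to0$ and
$\CC_{\Theta,p}\gtrsim\SC_p^{\alpha(p,d)}$.
\end{enumerate}
\end{thm}

We make some remarks and state two corollaries before turning to the proof.

\begin{rmk}
When $p=2$ the proof allows $\epsilon=0$. Under the hypothesis of part 3, the energy
distance is thus the only sliced Cram\'er metric that controls its curved counterpart
linearly. For $p=\infty$, the example in Section \ref{sec:sharp} has $\SC_\infty\to0$ and
$\CC_{\Theta,\infty}\gtrsim1$, so there is no control at all.
\end{rmk}

\begin{rmk}
\label{rmk:compare}
Two weaker exponents can be deduced from known theory. Passing through $p=2$ gives
$\min\{p/2,2/p\}$. Balancing the estimate of \cite{sss} against the bound
$\lambda^{-1/p}$, which holds at frequency $\lambda$ for every finite measure, gives
$2/(2+(d-1)|p-2|)$. The exponents of Theorem \ref{thm:main} are strictly larger than
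both, for every $d$ and every $p\ne2$. For $p=1$, the improvement is from $2/3$ to $3/4$
in the plane, and from $1/2$ to $2/3$ in $\RR^3$.
\end{rmk}

\begin{rmk}
Beck and Chen \cite{beckchen93} constructed $N$-point sets in the disc whose
$\SC_1$ distance to the uniform measure is $O(N^{-1}\log^2N)$. By Theorem
\ref{thm:main}, \emph{every} such set has $L^1$ discrepancy $O(N^{-3/4+\epsilon})$ for
\emph{every} admissible family. Passing through $\mathrm W_1$ gives only the rate
$N^{-1/2}$ of random points, up to a logarithm.
\end{rmk}

\begin{cor}
\label{cor:deformations}
Let $\Psi$ be a smooth diffeomorphism defined near $\BB$, and let $p$ be as in part 1.
For every $\epsilon>0$,
\begin{align}
\SC_p(\Psi_\sharp\mu_0,\Psi_\sharp\mu_1)\le C\cdot\SC_p(\mu_0,\mu_1)^{\alpha(p,d)-\epsilon}.
\end{align}
The exponent $\alpha(p,d)$ is optimal if the preimage of some hyperplane has non-zero
Gaussian curvature somewhere inside $\BB$. In the plane, this covers every deformation
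that bends a line segment in $\BB$.
\end{cor}

\begin{cor}
\label{cor:balls}
Let $r>0$, and let $p$ be as in part 1. For every $\epsilon>0$,
\begin{align}
\left(\int_{\RR^d}\big|\mu_0(y+r\BB)-\mu_1(y+r\BB)\big|^p\,dy\right)^{1/p}
\le C\cdot\SC_p(\mu_0,\mu_1)^{\alpha(p,d)-\epsilon},
\end{align}
and the exponent $\alpha(p,d)$ is optimal.
\end{cor}

\begin{proof}[Proof of the corollaries]
For the first, take $\Theta=\langle\Psi(x),\theta\rangle-t$ and $Y=\Sp^{d-1}\times[-R,R]$
with $R>\max_\BB|\Psi|$. For the second, take $\Theta=|x-y|^2-r^2$ and $Y=(1+r)\BB$.
\end{proof}

\subsection{Reduction to one frequency}

Write $\delta=\SC_p(\mu_0,\mu_1)$. We may assume that $\delta$ is positive and small.
Using a smooth partition of unity in frequency, write $h=h_{\rm low}+\sum h_\lambda$.
Here $\what h_{\rm low}$ is supported in a fixed ball, and the sum runs over dyadic
$\lambda\ge1$ and over $d$ cones around the coordinate axes. After permuting
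coordinates, each term has the form
\begin{align}
\what h_\lambda(\xi)=\beta(\xi_d/\lambda)\,\psi(-\xi'/\xi_d)\,\what h(\xi),\qquad
\beta\in C_c^\infty(\RR\setminus\{0\}),\quad\psi\in C_c^\infty(\RR^{d-1}).
\end{align}
We have $\|h_\lambda\|_{L^1}\lesssim1$, and so $|Th_\lambda|\lesssim1$.
Parts 1 and 2 of the theorem follow from the next result.

\begin{prop}
\label{prop:frequency}
Let $p\ne2$, let $\alpha<1$ be the exponent in part 1 or 2, and let
$c=(1-\alpha)/(d+1)$. Let $T$ be as in \eqref{eq:T}. Suppose
$\delta^{-c}\le\lambda\le\delta^{-\max\{p,2\}}$ and $\delta\le m\lesssim1$, and suppose that
$E=\{y\in Y_0:|Th_\lambda(y)|>m\}$ has measure $s\ge\delta^p$. Then
$ms^{1/p}\lessapprox\delta^\alpha$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts 1 and 2]
Take a fine partition of unity $\{\chi\}$ in $x$, supported in $2\BB$, and cover $Y$ by
small compact sets. On each product, either $\Theta$ has constant sign or we are in a
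chart. In the first case the contribution is at most a constant times
$|\int\chi\,dh|$, which is $O(\delta)$ by \eqref{eq:fourier}. In the second case we must
bound $\|Th\|_{L^p(Y_0)}$. For $p=2$ we use \eqref{eq:L2} and \eqref{eq:fourier}.

Let $p\ne2$. By \eqref{eq:fourier}, $h_{\rm low}$ and the terms with
$\lambda<\delta^{-c}$ contribute $O(\delta^{1-c(d+1)})=O(\delta^\alpha)$. Since
$|\what h|\le2$, \eqref{eq:L2} gives $\|Th_\lambda\|_{L^2}\lesssim\lambda^{-1/2}$, and hence
$\|Th_\lambda\|_{L^p}\lesssim\lambda^{-1/\max\{p,2\}}$. The terms with
$\lambda>\delta^{-\max\{p,2\}}$ therefore contribute $O(\delta)$. For each of the remaining
$O(\log(1/\delta))$ terms, we sum Proposition \ref{prop:frequency} over dyadic $m$.
Values of $|Th_\lambda|$ below $2\delta$ contribute $O(\delta)$, and so does each level
with $s<\delta^p$. Since $\epsilon$ is arbitrary, \eqref{eq:main} follows.
\end{proof}

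\subsection{Sharpness}
\label{sec:sharp}

The examples are thin oscillating layers, flat when $p\le2$ and curved when $p\ge2$.
Flat and curved oscillations are also used in \cite{zighem}.

\begin{proof}[Proof of Theorem \ref{thm:main}, part 3]
Use orthonormal coordinates centered at the given point. Near the origin, and for $y$
near $y_0$, we may write the regions as $\{x_d\le\gamma(x',y)\}$. Here
$\nabla_y\gamma\ne0$, and $\gamma_0=\gamma(\cdot,y_0)$ has a non-degenerate critical point at
$0$ with value $0$. Let $\vartheta$ be the derivative of order $2d+4$ of a real function in
$C_c^\infty(\RR)$, with $\vartheta(0)\ne0$. Let $\chi(x')\ge0$ be a smooth bump with small
support and $\chi(0)>0$. For $\gamma_*=0$ or $\gamma_*=\gamma_0$, and small $\eta>0$, put
\begin{align}
h(x)=\eta^{-1}\vartheta'\big((x_d-\gamma_*(x'))/\eta\big)\chi(x').
\end{align}
Then $\int h=0$, and $\|h\|_{L^1}\le1$ after scaling $\chi$. So $h$ is a difference of
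probability measures on $\BB$. For any function $\phi(x')$,
\begin{align}
\label{eq:layer}
h\{x_d\le\gamma_*+\phi\}=\int\chi\,\vartheta(\phi/\eta)\,dx'
=\int\what\vartheta(\tau)\int\chi\,e^{2\pi\mi\tau\phi/\eta}\,dx'\,d\tau.
\end{align}
Suppose $\phi$ has a single, non-degenerate critical point $x'_*$ near the support of
$\chi$, with critical value $\phi_*$. Stationary phase \cite[Section 7.7]{hormander} shows
that \eqref{eq:layer} equals
\begin{align}
\label{eq:stationary}
\eta^{(d-1)/2}\,\frac{\chi(x'_*)}{|\det\nabla^2\phi(x'_*)|^{1/2}}\,\vartheta_*(\phi_*/\eta)
+O(\eta^{(d+1)/2}),
\end{align}
uniformly over smooth compact families of $\phi$. Here $\what\vartheta_*$ is
$|\tau|^{-(d-1)/2}\what\vartheta$ times a unimodular constant on each half-line. So
$\vartheta_*$ is continuous, is not identically zero, and is $O((1+|t|)^{-2})$.

\textbf{Case 1.} $p\le2$. Take $\gamma_*=0$ and $\phi=\gamma(\cdot,y)$. The critical value
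vanishes at $y_0$ and has non-zero gradient in $y$. So \eqref{eq:stationary} has size
$\eta^{(d-1)/2}$ on a set of measure $\gtrsim\eta$, and
$\CC_{\Theta,p}\gtrsim\eta^{(d-1)/2+1/p}$. The half-space $\{x_d\le\langle u,x'\rangle+t\}$ has
mass $\Upsilon(u/\eta,t/\eta)$, where
$\Upsilon(u,t)=\int\chi\,\vartheta(\langle u,x'\rangle+t)\,dx'$. This function is supported in
$|t|\lesssim1+|u|$, and it is $O((1+|u|)^{-2d-4})$ by integration by parts. The measure
$d\theta\,dt$ on hyperplanes is dominated by $du\,dt$. Hence $\SC_p\lesssim\eta^{d/p}$.

\textbf{Case 2.} $p\ge2$. Take $\gamma_*=\gamma_0$. When $|y-y_0|$ is at most a small multiple
of $\eta$, the region indexed by $y$ has mass of size $1$. So
$\CC_{\Theta,p}\gtrsim\eta^{d/p}$. For half-spaces we have $\phi=\langle u,x'\rangle+t-\gamma_0$.
For $|u|$ below a small constant, \eqref{eq:stationary} applies, and $\phi_*-t$ depends only
on $u$. For all other $u$, $|\nabla\phi|\gtrsim1$ on the small support of $\chi$, and
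\eqref{eq:layer} is $O(\eta^{(d+1)/2})$. Hence $\SC_p\lesssim\eta^{(d-1)/2+1/p}$.

In both cases $\CC_{\Theta,p}\gtrsim\SC_p^{\alpha(p,d)}$, and $\SC_p\to0$ as $\eta\to0$.
\end{proof}

\section{An incidence estimate}
\label{sec:incidence}

A random point lies within distance $r$ of a random surface with probability about $r$.
The next result finds, in any configuration, a heavy cell in which incidences are no more
frequent than that.

\begin{prop}
\label{prop:incidence}
Fix a chart and a dyadic $b\in[\lambda^{-1},a_0]$. Let $w$ be a probability measure on
elements, and let $\mu$ and $\nu$ be measures of mass $O(1)$ on points and on surfaces.
Let $\pi(\Omega)\ge0$ be numbers whose sum over the cells of each size $a\ge b$ is $O(1)$.
Then there are a cell $\Omega$ of size $a\in[b,a_0]$, and a measure $w'\le w$ on $\Omega$
of mass $v>0$, such that
\begin{align}
\label{eq:G1}
a^{d-1}\mu(\Omega)\nu(\Omega)\lessapprox v^2,\qquad
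\mu(\Omega)\nu(\Omega)+a^{d-1}\nu(\Omega)+\pi(\Omega)\lessapprox v,
\end{align}
and, summing over the $(b/a)$-pairs charged by $w'$,
\begin{align}
\label{eq:G2}
\sum\mu(Q^*)\nu(S^*)\lessapprox\frac ba\,\mu(\Omega)\nu(\Omega).
\end{align}
\end{prop}

The proof uses the following form of the high-low inequality of \cite{gsw,cpz}, which is
proved in Section \ref{sec:details}. Fix $C_3\ge1$ so that $|\Xi|\le C_3r$ on
$C_2Q\times C_2S$ for every $r$-pair. For measures supported in $|\wt x|\le C_1$ and
$|\wt y|\le C_1$, define
\begin{align}
D_r(\mu,\nu)=r^{-1}(\mu\times\nu)\{|\Xi|\le C_3r\}.
\end{align}

\begin{lem}
\label{lem:highlow}
If $L$ exceeds a large constant and $Lr\le1$, then, summing over all dyadic cubes of side $r$,
\begin{align}
D_r(\mu,\nu)\lesssim D_{Lr}(\mu,\nu)+L^{(d-1)/2}r^{-(d+1)/2}
\Big(\sum_Q\mu(Q)^2\Big)^{1/2}\Big(\sum_S\nu(S)^2\Big)^{1/2}.
\end{align}
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:incidence}]
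All cells below have size between $b$ and $a_0$.

\paragraph{Step 1.} We discard light cells. Let
$\pi'(\Omega)=\mu(\Omega)\nu(\Omega)+a^{d-1}\nu(\Omega)+\pi(\Omega)$. By Lemma \ref{lem:cells}, the sum
of $\pi'$ over all cells is at most $C\log\lambda$. As long as some cell has
$0<w(\Omega)<\pi'(\Omega)/(2C\log\lambda)$, replace $w$ by its restriction to the complement of
that cell. Each cell is removed at most once, so mass at least $1/2$ survives. Every cell
of positive mass now has $\pi'(\Omega)\lessapprox w(\Omega)$.

\paragraph{Step 2.} We choose the cell. If some cell of positive mass has
$\mu(\Omega)\nu(\Omega)=0$, take that cell and $w'=w|_\Omega$. Otherwise, choose $\Omega$ to maximize
\begin{align}
\frac{w(\Omega)}{a^\epsilon\big(a^{d-1}\mu(\Omega)\nu(\Omega)\big)^{1/2}}.
\end{align}
There are $O(1)$ cells of size $a_0$, so the maximum is $\gtrsim1$. Thus \eqref{eq:G1}
holds whenever $v\gtrapprox w(\Omega)$. If $b/a\ge\lambda^{-\epsilon}$, then \eqref{eq:G2} holds
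for $w'=w|_\Omega$ by bounded overlap. So assume $b/a<\lambda^{-\epsilon}$.

Restrict $w$, $\mu$ and $\nu$ to $\Omega$, $\{|\wt x|\le C_1\}$ and $\{|\wt y|\le C_1\}$, and
normalize each to mass $1$. Let $b/a\le r\le\lambda^{-\epsilon}$, and cover $\Omega(Q,S)$ by cells
of size $ar$. Maximality, the Cauchy--Schwarz inequality and Lemma \ref{lem:cells} give,
for every $r$-pair,
\begin{align}
\label{eq:spread}
w(Q,S)\lesssim r^{(d-1)/2+\epsilon}\big(\mu(C_2Q)\nu(C_2S)\big)^{1/2}.
\end{align}

\paragraph{Step 3.} We choose $w'$. Let $L$ be a dyadic number comparable to
$\lambda^{\epsilon^2/d}$. Define $r_n=b/a$ and $r_{j-1}=Lr_j$, with $n=O(\epsilon^{-2})$ chosen so
that $\lambda^{-\epsilon}/L<r_1\le\lambda^{-\epsilon}$. Each element of $\Omega$ determines an
$r_j$-pair $(Q_j,S_j)$ for each $j$. Classify the elements by the dyadic sizes of the $2n$
numbers $\mu(C_2Q_j)$ and $\nu(C_2S_j)$. There are $O(\lambda^{2d})$ pairs at each scale. So by
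\eqref{eq:spread}, the elements for which one of these numbers is below $\lambda^{-10d}$ have
mass $o(1)$. Some class therefore has mass $v\ge(C\log\lambda)^{-2n}/2$. Let $w'$ be the
restriction of $w$ to this class, and let $m_j$ and $m_j'$ be the corresponding sizes of
$\mu(C_2Q_j)$ and $\nu(C_2S_j)$.

\paragraph{Step 4.} We compare consecutive scales. Let $\mu^j$ and $\nu^j$ be the
restrictions of $\mu$ and $\nu$ to $\bigcup C_2Q$ and $\bigcup C_2S$, the unions being over
the $r_j$-pairs charged by $w'$. These measures decrease with $j$. Put
$D_j=D_{r_j}(\mu^j,\nu^j)$. Summing over charged pairs and using \eqref{eq:spread},
\begin{align}
\label{eq:Dlower}
D_j\gtrsim r_j^{-1}\sum\mu(C_2Q)\nu(C_2S)\gtrsim v\,r_j^{-\epsilon}\cdot r_j^{-(d+1)/2}(m_jm_j')^{1/2}.
\end{align}
By bounded overlap, $\sum_Q\mu^j(Q)^2\lesssim m_j$ and $\sum_S\nu^j(S)^2\lesssim m_j'$. So for
$j\ge2$, Lemma \ref{lem:highlow} gives
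\begin{align}
D_j\lesssim D_{j-1}+L^{(d-1)/2}\,r_j^{-(d+1)/2}(m_jm_j')^{1/2}.
\end{align}
Now $r_j^{-\epsilon}\ge\lambda^{\epsilon^2}$, while $L^{(d-1)/2}\lesssim\lambda^{\epsilon^2/2}$. By
\eqref{eq:Dlower} the last term is $o(D_j)$, and so $D_j\lesssim D_{j-1}$. Therefore
$D_n\le C^nD_1\le C^n/r_1\lessapprox1$. The first inequality in \eqref{eq:Dlower}, with $j=n$,
now gives \eqref{eq:G2} once we undo the normalization.
\end{proof}

\section{The estimate at one frequency}
\label{sec:frequency}

In this section we prove Proposition \ref{prop:frequency}. Under its hypotheses, $\delta$,
$m$ and $s$ are bounded below by a fixed power of $\lambda^{-1}$. Negligible errors are
therefore harmless.

\subsection{Wave packets}

Fix dyadic numbers $\rho\in[\lambda^{-1/2},2\lambda^{-1/2}]$ and
$K\in[\lambda^\epsilon,2\lambda^\epsilon]$. Let $\wt\beta\in C_c^\infty(\RR\setminus\{0\})$ equal $1$ on
the support of $\beta$. Let $I$ be a dyadic cube near the support of $\psi$, with
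$\rho\le\ell(I)\le a_0$. Let $\psi_I\ge0$ be a rescaled copy of a fixed bump, equal to $1$ on
$2I$ and supported in $3I$. Define
\begin{align}
\what P_I(\xi)=\wt\beta(\xi_d/\lambda)\psi_I(-\xi'/\xi_d),\qquad f_I=h*P_I,
\end{align}
and let $n_I$ be the direction of $(-u_I,1)$. Integration by parts gives
\begin{align}
|P_I(x)|\lesssim_N\lambda^d\ell(I)^{d-1}\big(1+\lambda\ell(I)|x'|+\lambda|\varphi_0(x,u_I)|\big)^{-N}.
\end{align}
So $\|P_I\|_{L^1}\lesssim1$, and $P_I$ has negligible mass outside the box
\begin{align}
\label{eq:box}
|x|\le K\rho,\qquad|\langle x,n_I\rangle|\le(K\rho)^2.
\end{align}

\paragraph{Flat side.} Let $F(u,t)=h\{\varphi_0(\cdot,u)\le t\}$, for $u$ in a fixed ball that
contains all the cubes $3I$. Then $|F|\le1$ and $\|F\|_{L^p}\lesssim\delta$. The substitution
$\xi=\tau(-u,1)$ shows that $f_I=A_IF$, where
\begin{align}
\label{eq:planewave}
(A_IF)(x)=\int\psi_I(u)\,(q*F)(u,\varphi_0(x,u))\,du,\qquad
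\what q(\tau)=2\pi\mi\tau|\tau|^{d-1}\wt\beta(\tau/\lambda).
\end{align}
The convolution is in $t$. We have $\|q\|_{L^1}\lesssim\lambda^d$, and $q$ has negligible mass
outside $|t|\le(K\rho)^2$. By Plancherel's theorem, for every $b$ and every $F'\in L^2$,
\begin{align}
\label{eq:AL2}
\sum_{\ell(I)=b}\|A_IF'\|_{L^2}^2\lesssim\lambda^{d+1}\|F'\|_{L^2}^2.
\end{align}

\paragraph{Curved side.} For $\ell(I)=\rho$, take a partition of unity $\chi_I$ that is smooth
at scale $\rho$, with $\chi_I$ supported in $2I$. Put
$\what P_I'(\xi)=\beta(\xi_d/\lambda)(\psi\chi_I)(-\xi'/\xi_d)$. Then $P'_I$ obeys the same bounds
as $P_I$, and $h_\lambda=\sum f_I*P'_I$. Hence
\begin{align}
\label{eq:expansion}
Th_\lambda(y)=\sum_{\ell(I)=\rho}\int f_I(x)k_I(x,y)\,dx,\qquad k_I(x,\cdot)=T[P'_I(\cdot-x)].
\end{align}
For a function $G$ on $Y_0$, let $G_I(x)=\lambda^{(d+1)/2}\int k_I(x,y)G(y)\,dy$. The dual of
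\eqref{eq:L2} and Plancherel's theorem give
\begin{align}
\label{eq:GL2}
\sum_{\ell(I)=\rho}\|G_I\|_{L^2}^2\lesssim\|G\|_{L^2}^2.
\end{align}

\begin{lem}
\label{lem:packet}
We have $|k_I|\lesssim1$. Moreover, $(1+|x|)^{d+1}k_I(x,y)$ is negligible unless $x$ is within
$K\rho$ of the support of $\chi$, $|n(x,u)\wedge n_I|\lesssim K\rho$, and
$|\varphi(x,u)-t|\lesssim(K\rho)^2$.
\end{lem}

The proof is in Section \ref{sec:details}.

\subsection{Proof of Proposition \ref{prop:frequency} for $p>2$}

Put $\zeta=1/2-1/p$ and $\Delta=ms^{1/p}$. We will show that
\begin{align}
\label{eq:two}
\Delta\lessapprox\lambda^{(d-1)\zeta}\delta,\qquad\Delta^{p/2}\lessapprox\lambda^{-\zeta}\delta.
\end{align}
Multiplying the first bound by the $(d-1)$-th power of the second gives
$\Delta^{1+p(d-1)/2}\lessapprox\delta^d$, which is the claim.

\paragraph{Step 1.} The first bound is the estimate of \cite{sss}, and we recall the argument.
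The linear map $F'\mapsto\sum_I\int(A_IF')\,k_I\,dx$ is bounded on $L^2$, by \eqref{eq:AL2} and
\eqref{eq:GL2}. Also $|A_IF'|\lesssim\rho^{d-1}\lambda^d\|F'\|_{L^\infty}$, and
$\sum_I\int|k_I|\,dx\lessapprox\lambda^{-1}$ by Lemma \ref{lem:packet}. So its norm on $L^\infty$ is
$\lessapprox\lambda^{(d-1)/2}$. Now interpolate.

\paragraph{Step 2.} We cover most incidences between $h$ and $E$ by a few cells of the
\emph{curved} chart. Let $b=K^2\rho$. Let $\mu$ be the restriction of $|h|$ to a compact
neighborhood in $X$ of the support of $\chi$, and let $\nu=s^{-1}\one_E\,dy$. Restrict
$\mu\times\nu$ to $\{|\varphi(x,u)-t|\le b^2\}$, and let $\Pi$ be the image of this measure under
$(x,u,t)\mapsto(x,u)$. For each $(b/a)$-pair in a cell of size $a\ge b$, we have
$\Pi(Q,S)\le\mu(Q^*)\nu(S^*)$.

We select cells one at a time. Let $\Pi'$ be the part of $\Pi$ outside the cells selected so
far, and let $m'$ be its mass. Stop if $m'<m/K^d$. Otherwise apply Proposition
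\ref{prop:incidence} to $w=\Pi'/m'$, with $\pi=0$, and select the resulting cell. By
\eqref{eq:G2},
\begin{align}
m'v\lessapprox(b/a)\,\mu(\Omega)\nu(\Omega).
\end{align}
The two bounds on $\mu(\Omega)\nu(\Omega)$ in \eqref{eq:G1} now give $a^d\lessapprox bv/m'$ and
$a\lessapprox b/m'$. Therefore
\begin{align}
a^{d+1}\lessapprox\frac1{\lambda m^2}\cdot\frac{\Pi'(\Omega)}{m'}.
\end{align}
There are finitely many cells, so the process stops. The last factor is the fraction of the
remaining mass that is removed. The sum of these fractions is at most $1+\log(2K^d/m)$. Hence
the selected cells satisfy $\sum a^{d+1}\lessapprox(\lambda m^2)^{-1}$.

\paragraph{Step 3.} Call $(x,I)$ \emph{covered} if $\varrho((x,n_I),e_\Omega)\le Ca$ for some
selected cell $\Omega$ of size $a$, where $C$ is a large constant. Split \eqref{eq:expansion}
into its covered part $T_1$ and the rest $T_2$.

Let $\Sigma$ be the union of the \emph{flat} shadows $\Sh_{\varphi_0}(e_\Omega,C'a)$, with $C'$ large
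relative to $C$. By \eqref{eq:shadow}, $|\Sigma|\lessapprox(\lambda m^2)^{-1}$. If $(x,I)$ is covered,
then \eqref{eq:planewave} shows that $f_I(x)-A_I(\one_\Sigma F)(x)$ is negligible. By
\eqref{eq:AL2}, \eqref{eq:GL2} and H\"older's inequality, up to a negligible error,
\begin{align}
\|T_1\|_{L^2}\lesssim\|\one_\Sigma F\|_{L^2}\lessapprox\delta(\lambda m^2)^{-\zeta}.
\end{align}

For $T_2$, use $|f_I(x)|\le\int|P_I(x-z)|\,d|h|(z)$. Up to a negligible error, we may assume
that $x-z$ lies in the box \eqref{eq:box} and that the conditions of Lemma \ref{lem:packet} hold.
Then $|\varphi(z,u)-t|\le b^2$, and the element $(z,n(z,u))$ is within $\varrho$-distance $O(K\rho)$
of $(x,n_I)$. Since $(x,I)$ is not covered, this element lies in no selected cell. For fixed
$z$ and $y$ there are $O(K^{d-1})$ possible $I$, and each integral in $x$ is $O(1)$. Thus
\begin{align}
\int_E|T_2|\lesssim K^{d-1}\cdot s\cdot m/K^d,
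\end{align}
which is less than $ms/2$. It follows that $ms/2\le\int_E|T_1|\le s^{1/2}\|T_1\|_{L^2}$, that is,
$m^{1+2\zeta}s^{1/2}\lessapprox\lambda^{-\zeta}\delta$. Finally, $1+2\zeta=2-2/p\le p/2$ and
$m\lesssim1$. This gives the second bound in \eqref{eq:two}. \qed

\subsection{Proof of Proposition \ref{prop:frequency} for $p<2$}

This case follows from the next result.

\begin{prop}
\label{prop:split}
Let $F=F_1+F_2$, let $M=\lambda^d\|F_1\|_{L^1}$, and let $|G|\le\one_E$. For every fixed $N$,
\begin{align}
\left|\int G\cdot Th_\lambda\right|\lessapprox
\lambda^{-(d+1)/2}\min\big\{M,\ M^{2/3},\ M^{1/2}(\lambda s)^{1/4}\big\}
+s^{1/2}\|F_2\|_{L^2}+\lambda^{-N}.
\end{align}
\end{prop}

The first entry of the minimum is again the estimate of \cite{sss}. The other two use the
bounded mass of $h$.

We first deduce Proposition \ref{prop:frequency}. Bound the minimum by a weighted geometric
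mean. We use the weights $(\frac14,\frac34,0)$ if $d=2$, and
$(0,\frac3{2d-3},\frac{2d-6}{2d-3})$ if $d\ge3$. The powers of $\lambda$ cancel, and the first term
is at most $\|F_1\|_{L^1}^As^B$, where
\begin{align}
(A,B)=\left(\frac34,0\right)\ \text{ if }d=2,\qquad
(A,B)=\left(\frac{d-1}{2d-3},\frac{d-3}{4d-6}\right)\ \text{ if }d\ge3.
\end{align}
In both cases $dA+B=(d+1)/2$. Let $F_1=F\one_{\{|F|>H\}}$, with $H=\delta^\sigma s^{-1/p}$. Since
$|F|\le1$, we have $\|F_1\|_{L^1}\lesssim\delta^pH^{-\gamma}$ for every $\gamma\ge p-1$. Also
$\|F_2\|_{L^2}^2\lesssim\delta^pH^{2-p}$. Choosing $G$ so that $G\cdot Th_\lambda=\one_E|Th_\lambda|$,
we obtain
\begin{align}
\label{eq:balance}
ms\lessapprox\delta^{A(p-\sigma\gamma)}s^{A\gamma/p+B}+\delta^{p/2+\sigma(1-p/2)}s^{1-1/p}.
\end{align}

Suppose $p\ge2-2/(d-1)$. This is equivalent to $(1-A)(p-1)\ge pB$ for $p\ge1$, so we may take
$\gamma=(p-1-pB)/A$. With $\sigma=1/d$, both terms in \eqref{eq:balance} equal
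$\delta^{(2+p(d-1))/2d}s^{1-1/p}$.

Otherwise take $\gamma=p-1$ and $\sigma=p/(2d-4+p)$. Both powers of $\delta$ then equal
$p(d-1)/(2d-4+p)$. Moreover $A\gamma/p+B\ge1-1/p$, and $s\lesssim1$.

In either case $ms^{1/p}\lessapprox\delta^\alpha$. \qed

\subsection{Proof of Proposition \ref{prop:split}}

We need an elementary lemma. Applied to plane waves, it says that they can cancel at a point
only if they cross there transversally.

\begin{lem}
\label{lem:cancel}
Let $J$ be a dyadic cube of side $b$, and let $I$ range over its dyadic subcubes of side
$b/K^2$. Let $\varsigma$ be a complex measure on $\RR^{d-1}$, and put
$\mathcal B^2=b^{-1}\iint|u-u'|\,d|\varsigma|(u)\,d|\varsigma|(u')$. Then
\begin{align}
\sum_I\left|\int\psi_I\,d\varsigma\right|\lesssim|\varsigma(\RR^{d-1})|+K^2\mathcal B.
\end{align}
\end{lem}

\begin{proof}
Since $\sum\psi_I\lesssim1$, this is clear if the total variation $\|\varsigma\|$ is at most
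$\mathcal B$. Otherwise, by averaging, some $u'$ satisfies
$\int|u-u'|\,d|\varsigma|(u)\le b\mathcal B^2/\|\varsigma\|\le b\mathcal B$. Replace $\psi_I(u)$ by
$\psi_I(u')$, and use $\sum_I|\psi_I(u)-\psi_I(u')|\lesssim K^2|u-u'|/b$.
\end{proof}

We turn to Proposition \ref{prop:split}. Cells now belong to the \emph{flat} chart.

\paragraph{Step 1.} We reduce to a well-spread family of wave packets. By \eqref{eq:expansion},
\begin{align}
\lambda^{(d+1)/2}\int G\cdot Th_\lambda=\sum_{\ell(I)=\rho}\int f_IG_I,
\end{align}
and the region $|x|>3$ contributes negligibly. A cell of size $\rho$ has the form
$\omega=R\times I$, where $R$ is a box of volume $\rho^{d+1}$. Put $G_\omega=\sup_R|G_I|$. In the
rescaled coordinates of $\omega$, the function $G_I$ has bounded spectrum. So the
Plancherel--P\'olya inequality and \eqref{eq:GL2} give
\begin{align}
\label{eq:PP}
\rho^{d+1}\sum_\omega G_\omega^2\lesssim\|G\|_{L^2}^2.
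\end{align}
Let $\Omega$ be a cell of size $a\ge\rho$, and let $\omega$ meet $\Omega$. By Lemma \ref{lem:packet},
$G_\omega$ changes negligibly if we restrict $G$ to the \emph{curved} shadow
$\Sh_\varphi(e_\Omega,CKa)$. Applying \eqref{eq:PP} to this restriction, and using
\eqref{eq:shadow}, we get $\rho^{d+1}\sum_{\omega\cap\Omega\ne\emptyset}G_\omega^2\lessapprox a^{d+1}$.
In particular, $G_\omega\lessapprox1$.

Since $\sum_I\|f_I\|_{L^1}\lesssim\lambda^d$, we may discard the cells with
$G_\omega\le\lambda^{-N-d}$. Divide the rest into $O(\log\lambda)$ families by the dyadic size of
$G_\omega$. Fix one family $\calY$, on which $G_\omega$ is comparable to $\kappa^{-1/2}$, say. Let
$\calY(\Omega)$ be the set of its members that meet $\Omega$. Then
\begin{align}
\label{eq:KT}
\kappa\gtrapprox1,\qquad\rho^{d+1}\#\calY\lesssim\kappa s,\qquad
\rho^{d+1}\#\calY(\Omega)\lessapprox\kappa a^{d+1}.
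\end{align}
For a dyadic cube $J$, let $Z_J$ be the union of the boxes $R$ with $R\times I\in\calY$ and
$I\subset J$. Put $\calE=(\kappa s)^{1/2}\lambda^{(d+1)/2}\|F_2\|_{L^2}$. It is enough to prove
\begin{align}
\label{eq:goal}
\sum_{\ell(I)=\rho}\int_{Z_I}|f_I|\lessapprox
\kappa^{1/2}\min\big\{M,\ M^{2/3},\ M^{1/2}(\lambda s)^{1/4}\big\}+\calE.
\end{align}
For every $b$ we have $\sum_{\ell(J)=b}|Z_J|\lesssim\kappa s$. So \eqref{eq:planewave} and
\eqref{eq:AL2} give
\begin{align}
\label{eq:easy}
\sum_{\ell(J)=b}\int_{Z_J}|A_JF_1|\lesssim M,\qquad
\sum_{\ell(J)=b}\int_{Z_J}|A_JF_2|\lesssim\calE.
\end{align}
This proves \eqref{eq:goal} for the first entry of the minimum. We may now assume $M>0$.

\paragraph{Step 2.} We set up the incidence problem. Let $g=q*F_1$ and
$\nu=M^{-1}|g|\,du\,dt$. Let $\mu$ be $|h|$ plus Lebesgue measure on $4\BB$. Both measures have
mass $O(1)$. Suppose $K^2\rho\le b\le a$, and let $(Q,S)$ be a $(b/a)$-pair in a cell $\Omega$ of
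size $a$. The slopes $u$ of the surfaces in $S$ form a dyadic cube $J$ of side $b$. We record
two facts.

First, for $I\subset J$ the box \eqref{eq:box} has rescaled diameter $O(K\rho/a)$, which is less
than $b/a$. The negligible tail of $P_I$ is absorbed by the Lebesgue part of $\mu$. Hence
\begin{align}
\label{eq:mass}
\int_Q|f_I(x)|\,dx\lesssim\mu(Q^*).
\end{align}
Second, by \eqref{eq:rescaled}, which has no error term in the flat chart,
\begin{align}
\label{eq:through}
(x,u')\in\Omega(Q,S),\quad u\in3J\quad\Longrightarrow\quad(u,\varphi_0(x,u))\in S^*.
\end{align}

\paragraph{Step 3.} We treat the third entry. For $\ell(I)=\rho$, let
$e_I=\min\{|f_I|,|A_IF_1|\}$, and let $W=\sum_I\int_{Z_I}e_I$. By \eqref{eq:easy}, the left side of
\eqref{eq:goal} is at most $W+O(\calE)$. Assume $W>0$. Apply Proposition \ref{prop:incidence}
with
\begin{align}
b=K^2\rho,\qquad w=W^{-1}\sum_I(e_I\one_{Z_I}\,dx)\otimes\delta_{u_I},\qquad
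\pi(\Omega)=\#\calY(\Omega)/\#\calY,
\end{align}
where $\delta_{u_I}$ is a point mass. This $\pi$ is allowed, because a cell of size $\rho$ meets
$O(1)$ cells of each larger size.

By \eqref{eq:mass}, $Ww(Q,S)\lessapprox\mu(Q^*)$. By \eqref{eq:planewave} and \eqref{eq:through},
integrating first in $x_d$, we also have $Ww(Q,S)\lesssim b^{d-1}M\nu(S^*)$. Each set
$R\times\{u_I\}$ meets $O(1)$ of the sets $\Omega(Q,S)$, so $w'$ charges $O(\#\calY(\Omega))$ pairs.
The Cauchy--Schwarz inequality and \eqref{eq:G2} therefore give
\begin{align}
W^2v^2\lessapprox\#\calY(\Omega)\,\rho^da^{-1}M\,\mu(\Omega)\nu(\Omega).
\end{align}
We now use \eqref{eq:G1} and \eqref{eq:KT} in two ways. From
$\#\calY(\Omega)\lessapprox\kappa(a/\rho)^{d+1}$ and $\mu(\Omega)\nu(\Omega)\lessapprox v^2a^{1-d}$, we get
$W^2\lessapprox\kappa Ma/\rho$. From $\#\calY(\Omega)\lessapprox v\kappa s\rho^{-d-1}$ and
$\mu(\Omega)\nu(\Omega)\lessapprox v$, we get $W^2\lessapprox\kappa Ms/(a\rho)$. The geometric mean of
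these bounds is $W^2\lessapprox\kappa M(\lambda s)^{1/2}$, as required.

\paragraph{Step 4.} For the second entry, we first locate the scale of cancellation. Consider
the sides $\rho,K^2\rho,K^4\rho,\dots$ that do not exceed $a_0$. There are $O(1/\epsilon)$ of them.
Let $J$ have one of these sides, $b>\rho$, and let $I$ range over its subcubes of side $b/K^2$.
For fixed $x$, apply Lemma \ref{lem:cancel} to
$d\varsigma=\psi_J(u)g(u,\varphi_0(x,u))\,du$, and write $\mathcal B_J(x)$ for $\mathcal B$. Since
$\psi_I\psi_J=\psi_I$, we get $\sum_I|A_IF_1|\lesssim|A_JF_1|+K^2\mathcal B_J$. Consequently
\begin{align}
\sum_{I\subset J}|f_I|\lesssim|f_J|+K^2e_J+|A_JF_2|+\sum_{I\subset J}|A_IF_2|,
\qquad e_J=\min\Big\{\sum_{I\subset J}|f_I|,\ \mathcal B_J\Big\}.
\end{align}
Integrate over $Z_J$, which contains each $Z_I$, sum over $J$, and iterate over the sides. The
coefficient of $|f_J|$ is a constant, so the iteration costs only $C^{1/\epsilon}$. The terms with
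$F_2$ contribute $\lessapprox\calE$, by \eqref{eq:easy}. At the largest side there are
$\lessapprox1$ cubes, and each $\|f_J\|_{L^1}$ is $O(1)$. By \eqref{eq:easy}, these cubes contribute
$\lessapprox\min\{1,M+\calE\}\le M^{2/3}+\calE$. Since $\kappa\gtrapprox1$, it remains to show that for
each side $b>\rho$,
\begin{align}
\label{eq:last}
W\equiv\sum_{\ell(J)=b}\int_{Z_J}e_J\lessapprox\kappa^{1/3}M^{2/3}.
\end{align}

\paragraph{Step 5.} We prove \eqref{eq:last}. Assume $W>0$. Apply Proposition
\ref{prop:incidence} with this $b$, with $\pi=0$, and with
$w=W^{-1}\sum_J(e_J\one_{Z_J}\,dx)\otimes\delta_{u_J}$. Write $w'(S)=\sum_Qw'(Q,S)$. By
\eqref{eq:mass}, $Ww(Q,S)\lessapprox\mu(Q^*)$. So \eqref{eq:G2} gives
\begin{align}
\label{eq:a}
W\sum_Sw'(S)\nu(S^*)\lessapprox(b/a)\,\mu(\Omega)\nu(\Omega).
\end{align}
For a cube $S$ with slope cube $J$, let $Z(S)$ be the set of $x\in Z_J$ such that $(x,u_J)$ lies in
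$\Omega$ and has its surface in $S$. By \eqref{eq:KT},
\begin{align}
\label{eq:b}
\sum_S|Z(S)|\le\rho^{d+1}\#\calY(\Omega)\lessapprox\kappa a^{d+1}.
\end{align}
When $x'$ is confined to a cube of side $a$, the map $x\mapsto(\varphi_0(x,u),\varphi_0(x,u'))$ sends
Lebesgue measure to a measure on $\RR^2$ with density $O(a^{d-2}/|u-u'|)$. This cancels the factor
$|u-u'|$ in $\mathcal B_J^2$. With \eqref{eq:through}, we obtain
$\int_{Z(S)}\mathcal B_J^2\lesssim a^{d-2}b^{-1}M^2\nu(S^*)^2$. Since $e_J\le\mathcal B_J$, the
Cauchy--Schwarz inequality gives
\begin{align}
w'(S)^3\lesssim\frac{a^{d-2}M^2}{bW^2}\cdot|Z(S)|\cdot\nu(S^*)\cdot w'(S)\nu(S^*).
\end{align}
Take cube roots, sum over $S$, and apply H\"older's inequality to the last three factors. By
\eqref{eq:a}, \eqref{eq:b}, the bound $\sum_S\nu(S^*)\lesssim\nu(\Omega)$, and finally \eqref{eq:G1},
\begin{align}
v^3\lessapprox\frac{\kappa M^2}{W^3}\cdot a^{d-1}\mu(\Omega)\nu(\Omega)\cdot a^{d-1}\nu(\Omega)
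\lessapprox\frac{\kappa M^2}{W^3}\,v^3.
\end{align}
This is \eqref{eq:last}. It completes the proof of Proposition \ref{prop:split}. \qed

\section{Additional proof details}
\label{sec:details}

\begin{proof}[Proof of Lemma \ref{lem:cells}]
We use the bound
\begin{align}
\label{eq:mixed}
|\varphi(x,u)-\varphi(z,u)-\varphi(x,u')+\varphi(z,u')|\lesssim|x-z|\,|u-u'|.
\end{align}
Call $\{|\wt x|\le C_1\}$ and $\{|\wt y|\le C_1\}$ the point set and the surface set of a cell. For
fixed $I$, the point sets clearly have bounded overlap. For fixed $I$ and $B'$, so do the surface
sets. Indeed, moving $B''$ by $ja^2$ changes $\varphi(x_0,u)$ by $ja^2(1+O(a))$ when
$|u-u_I|\le C_1a$, by \eqref{eq:mixed}. A given surface is compatible with $O(1)$ cubes $I$, and
there are $O(a^{1-d})$ cubes $B'$. This proves part 1.

The cells $\Omega'$ in part 2 all have the same slope cube. They have $O(1)$ possible cubes $B'$,
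because $Q$ has Euclidean diameter $O(ar)$ in the original coordinates. So their point sets have
bounded overlap, and so do their surface sets. It remains to locate these sets. Let
$(x_1,u_1)\in\Omega'\cap\Omega(Q,S)$.

A point $x$ in the point set of $\Omega'$ has $|x-x_1|\lesssim ar$ and
$|\varphi(x,u_1)-\varphi(x_1,u_1)|\lesssim(ar)^2$. By \eqref{eq:mixed},
$|\varphi(x,u_I)-\varphi(x_1,u_I)|\lesssim a^2r$, where $I$ is the slope cube of $\Omega$. So
$|\wt x-\wt x_1|\lesssim r$. A surface $(u,t)$ in the surface set of $\Omega'$ has $|u-u_1|\lesssim ar$
and $|t-\varphi(x_1,u)|\lesssim(ar)^2$. By \eqref{eq:rescaled}, it is within rescaled distance $O(r)$
of the surface of $(x_1,u_1)$, which lies in $S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:highlow}]
The bound \eqref{eq:bilinear} holds uniformly in the rescaled coordinates, with $\Xi$ in place of
$\varphi-t$. Indeed, both Jacobians are comparable to $a^{d+1}$, and replacing $k$ by
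$k(\cdot/a^2)$ multiplies the supremum by $a^{d+1}$.

Spread the mass of $\mu$ uniformly over each dyadic cube of side $r$. This gives a density $f$
with $\|f\|_{L^2}^2=r^{-d}\sum\mu(Q)^2$. Obtain $g$ from $\nu$ in the same way. Since $\Xi$ is
Lipschitz, $D_r(\mu,\nu)\le\iint k(\Xi)fg$, where $k=r^{-1}\one_{[-Cr,Cr]}$.

Choose $\vartheta\in C_c^\infty(-\frac12,\frac12)$ with $\what\vartheta(\tau)=1+O(|\tau|^d)$, and let $k_1$ be
the convolution of $k$ with $(Lr)^{-1}\vartheta(\cdot/Lr)$. Then $|k_1|\lesssim(Lr)^{-1}$, and $k_1$ is
supported within $Lr/2+Cr$ of the origin. For large $L$, it follows that
$|\iint k_1(\Xi)fg|\lesssim D_{Lr}(\mu,\nu)$. Finally,
\begin{align}
|\what k(\tau)-\what k_1(\tau)|\lesssim\min\{1,|Lr\tau|^d\}\le|Lr\tau|^{(d-1)/2},
\end{align}
so $k-k_1$ contributes $O((Lr)^{(d-1)/2}\|f\|_{L^2}\|g\|_{L^2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:packet}]
We have $k_I(x,y)=\int_{\{\varphi(z,u)\le t\}}\chi(z)P'_I(z-x)\,dz$. The bounds on $P'_I$ give
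$|k_I|\lesssim1$, and they dispose of all $x$ farther than $K\rho$ from the support of $\chi$. They
also allow us to insert a smooth cutoff to $|z-x|\le2K\rho$, at negligible cost.

Suppose $|n(x,u)\wedge n_I|\ge CK\rho$, with $C$ large, and write $P'_I$ as a Fourier integral. For
each $\xi$ in the support of $\what P'_I$, one of the vector fields
$V=(\partial_i\varphi)\partial_j-(\partial_j\varphi)\partial_i$ satisfies
$|\langle V,\xi\rangle|\gtrsim\lambda K\rho$ on this ball. The field $V$ is divergence-free and tangent
to the level sets of $\varphi(\cdot,u)$. We may therefore integrate by parts along $V$ with no
boundary terms. Each integration gains a factor $O((\lambda K^2\rho^2)^{-1})=O(K^{-2})$, so $k_I$ is
negligible.

Suppose instead that $|n(x,u)\wedge n_I|\le CK\rho$. Then $\varphi(z,u)-\varphi(x,u)=O((K\rho)^2)$ when
$z-x$ lies in the box \eqref{eq:box}. If $|\varphi(x,u)-t|$ exceeds this bound, then the translated box
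lies entirely inside or entirely outside the region of integration. Up to a negligible error,
$k_I$ is then $0$ or $\int\chi(z)P'_I(z-x)\,dz$. The latter is negligible because $\chi$ is smooth.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have found the optimal H\"older exponent with which sliced Cram\'er metrics control curved
ones, for every finite $p$ in dimensions two and three, and for $p\ge2-2/(d-1)$ in general. The
same exponent describes their stability under a common deformation of the inputs.

Several questions remain. First, our bounds do not match when $d\ge4$ and $p<2-2/(d-1)$. For
$p=1$ they place the optimal exponent between $\frac12+\frac1{4d-6}$ and $\frac12+\frac1{2d}$. The
gap would close if $M^{2/3}$ could be replaced by $M^{1/2}$ in Proposition \ref{prop:split}.

Second, we do not know whether \eqref{eq:main} holds with $\epsilon=0$ when $p\ne2$, nor how little
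smoothness is needed. The deformations in \cite{leeb} are only $C^1$.

Finally, one may average over families with more than $d$ parameters, such as balls of variable
radius. For $p>2$ the extra average weakens the example of Section \ref{sec:sharp}, and the
problem becomes related to local smoothing for the wave equation.

\begin{thebibliography}{99}

\bibitem{beckchen87}
J.~Beck and W.~W.~L. Chen. \emph{Irregularities of Distribution}. Cambridge University Press, 1987.

\bibitem{beckchen93}
J.~Beck and W.~W.~L. Chen. Irregularities of point distribution relative to half-planes I.
\emph{Mathematika}, 40, 1993.

\bibitem{bg}
J.~Bourgain and L.~Guth. Bounds on oscillatory integral operators based on multilinear estimates.
\emph{Geom. Funct. Anal.}, 21, 2011.

\bibitem{cfmw}
G.~Carlier, A.~Figalli, Q.~M\'erigot, and Y.~Wang. Sharp comparisons between sliced and standard
1-Wasserstein distances. arXiv:2510.16465, 2025.

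\bibitem{cpz}
A.~Cohen, C.~Pohoata, and D.~Zakharov. Lower bounds for incidences. \emph{Invent. Math.}, 240, 2025.

\bibitem{cordoba}
A.~C\'ordoba. The Kakeya maximal function and the spherical summation multipliers.
\emph{Amer. J. Math.}, 99, 1977.

\bibitem{fop}
K.~F\"assler, T.~Orponen, and A.~Pinamonti. Planar incidences and geometric inequalities in the
Heisenberg group. Preprint, 2020.

\bibitem{gsw}
L.~Guth, N.~Solomon, and H.~Wang. Incidence estimates for well spaced tubes.
\emph{Geom. Funct. Anal.}, 29, 2019.

\bibitem{hormander}
L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators}, volumes I and IV.
Springer, 1983 and 1985.

\bibitem{kolouri19}
S.~Kolouri, K.~Nadjahi, U.~\c{S}im\c{s}ekli, R.~Badeau, and G.~Rohde. Generalized sliced Wasserstein
distances. In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{kolouri22}
S.~Kolouri, K.~Nadjahi, S.~Shahrampour, and U.~\c{S}im\c{s}ekli. Generalized sliced probability
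metrics. In \emph{ICASSP}, 2022.

\bibitem{leeb}
W.~Leeb. On sliced Cram\'er metrics. arXiv:2508.02678, 2025.

\bibitem{leeb2}
W.~Leeb. On the stability of scale-space metrics. arXiv:2606.27605, 2026.

\bibitem{nws}
J.~Niles-Weed and J.~Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein
distances. arXiv:2608.13374, 2026.

\bibitem{phongstein}
D.~H. Phong and E.~M. Stein. Hilbert integrals, singular integrals, and Radon transforms I.
\emph{Acta Math.}, 157, 1986.

\bibitem{sss}
A.~Seeger, C.~D. Sogge, and E.~M. Stein. Regularity properties of Fourier integral operators.
\emph{Ann. of Math.}, 134, 1991.

\bibitem{smith}
H.~F. Smith. A Hardy space for Fourier integral operators. \emph{J. Geom. Anal.}, 8, 1998.

\bibitem{zighem}
A.~Zighem. Sharp comparisons of Wasserstein distances with their sliced variants.
arXiv:2612.02888, 2026.

\end{thebibliography}

\end{document}
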